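\documentclass[10pt,a4paper,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{Learning SIR parameters from one noisy snapshot of a large outbreak\\ on any bounded-degree network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian methods for the zero-patient problem need the transmission and recovery probabilities $\lambda$ and $\mu$. Simulations on random graphs suggest that these can be learned from the noisy snapshot itself. We prove that they can, on every known network of bounded degree. We consider the discrete-time SIR model with one source, homogeneous parameters bounded away from $\lambda=0,1$ and $\mu=0$, and independent test errors with a known matrix of full rank. The source and the time of the snapshot are unknown. Suppose that $N$ of the $n$ nodes have been infected. If the error rates are below a constant depending only on the maximum degree, a polynomial-time estimator finds both parameters with error $O(N^{-1/2})$ as soon as $N\ge\log_2 n$. Watching the entire epidemic without errors gives no better order. For any noise of full rank the error is $O(\sqrt n/N)$, and for strong noise the exponent $1/2$ cannot be lowered in the worst case.

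We deduce that, for large outbreaks of a given order of size and $\mu$ bounded away from $1$, any method that finds the zero patient with high probability given the parameters also does so with estimated ones. This holds for weak noise, and for any noise of full rank if $N$ is of order $n$.
\end{abstract}
\maketitle

\section{Introduction}

The Susceptible-Infected-Recovered (SIR) model \cite{km} describes a disease that spreads along the edges of a contact network and leaves its hosts immune. In discrete time it has two parameters, the probability $\lambda$ of transmission at a contact and the probability $\mu$ of recovery. Forecasts of an outbreak and reconstructions of its past both depend on them. For a new disease they have to be inferred, often from one round of imperfect tests carried out at an unknown stage of the epidemic.

The best studied reconstruction problem is to find the source, or \emph{zero patient}. Guarantees have been proved on trees and random graphs \cite{shah,zhu,beren}, and message-passing algorithms have been developed for general networks \cite{dmp,prl}. The estimation of the parameters is less well understood. The methods of Refs.~\cite{netra,lokhov,hoff} use many independent cascades. For a single cascade, Clum and Mixon \cite{clum} use infection times, and estimate the rates of the continuous-time model within a factor of $8$ on regular locally tree-like graphs. Martingale estimators based on the final outcome are classical for populations that mix homogeneously or in finitely many groups \cite{becker,britton}. For an arbitrary snapshot on an arbitrary graph, approximating the maximum-likelihood parameters is NP-hard \cite{qiu}.

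Altarelli, Braunstein, Dall'Asta, Ingrosso and Zecchina \cite{source} introduced a general model of noisy observations, and proposed to learn $(\lambda,\mu)$ together with the source by maximizing the Bethe approximation of the likelihood. Their simulations on random regular graphs indicate that the network and one noisy snapshot are enough. Parameter learning has since been studied with the cavity method on random graphs \cite{bbm}. To our knowledge, it had not been proved that one noisy snapshot determines the two parameters on general networks, where the Bethe approximation is uncontrolled.

Here we prove this for every network of bounded degree, uniformly in the source and the observation time. We assume one source, homogeneous parameters away from their degenerate values, and independent tests with an error matrix of full rank. Let $n$ be the number of nodes and $N$ the number ever infected.
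\begin{enumerate}
\item[(a)] If the noise is below a threshold depending only on the maximum degree and $N\ge\log_2n$, the error is $O(N^{-1/2})$. This holds even when false positives outnumber the true cases exponentially, and the complete history gives no better order (Theorems~\ref{th:weak} and~\ref{th:lower}).
\item[(b)] At any noise level the error is $O(\sqrt n/N)$. With strong noise the rate in (a) is false, and the exponent $1/2$ is optimal in the worst case (Theorems~\ref{th:any} and~\ref{th:lower}). For outbreaks of size proportional to $n$, consistency extends to scale-free networks.
\item[(c)] In the symmetric noise model, the noise level can also be learned (Theorem~\ref{th:nu}).
\item[(d)] With weak noise, or with $N$ of order $n$, estimated parameters can replace the true ones in any method that finds the zero patient or corrects the tests with high probability (Theorem~\ref{th:plug}, for $\mu$ away from $1$).
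\end{enumerate}
The rank condition excludes the ``confused'' observations of Ref.~\cite{source}, which carry no direct information to tell S from R.

The proofs have two main ingredients. The first is a pair of exact equations for the snapshot in which neither the source nor the time appears. They come from a local form of the Wald identity for epidemics \cite{ball,pl}. The second is a way to count local patterns of a hidden connected set through weak noise, with an error that does not depend on the size of the network.

Section~\ref{sec:model} defines the model and its martingales, and Section~\ref{sec:eq} derives the equations. Section~\ref{sec:obs} treats the observation models and the lower bounds. Section~\ref{sec:zero} returns to the zero patient. The longer proofs are in the Appendices.

\section{Martingale representation of the epidemic process}\label{sec:model}

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and degrees $d_u$, and write $\partial B$ for the set of neighbors of $B$ outside $B$. Initially one node $s$ is in state $I$ and the others are in state $S$. In each time step, every infected node infects each susceptible neighbor independently with probability $\lambda$, and then passes to state $R$ with probability $\mu$. We fix $\delta\in(0,1/4)$ and assume
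\[
\theta=(\lambda,\mu)\in\Theta=[\delta,1-\delta]\times[\delta,1].
\]
Two statements below use the smaller set $\Theta^\circ=[\delta,1-\delta]^2$.

The snapshot $x\in\{S,I,R\}^V$ is the configuration at a time $T\le\infty$. This time may be deterministic, or a stopping time defined by a rule that does not involve $\theta$. The \emph{outbreak} $A=\{u:x_u\ne S\}$ is a connected set, and $N=|A|$. Our estimators use neither $s$ nor $T$. We consider two settings:
\begin{itemize}
\item[(B)] All degrees are at most $\Delta$, where $\Delta\ge2$.
\item[(S)] The average degree is at most $\bar d$, and we work on the event $N\ge\delta n$. Here $\Delta$ denotes a cutoff depending on $\bar d$ and $\delta$, chosen in Appendix~\ref{app:eq}.
\end{itemize}
Put $\mathcal D=\sum_ud_u^2$. The positive constants $C,c$ may change from line to line. Unless stated otherwise they depend only on $\delta$, on $\Delta$ or $\bar d$, and on the test.

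It is convenient to let the nodes that are infected at the start of a time step act one after another. In a \emph{move} of $u$, that node tries to infect its currently susceptible neighbors and then tries to recover. Newly infected nodes wait for the next time step. This does not change the law of the epidemic. In setting (B), the moves can be generated from an i.i.d.\ sequence of \emph{packets}, each consisting of $\Delta$ transmission coins and one recovery coin.

For $B\subseteq V$, let $j_u(B)$ be the number of neighbors of $u$ in $B$, and define
\begin{equation}\label{eq:M}
z_j=1+\frac{(1-\lambda)^{-j}-1}{\mu},\qquad
M_B(x)=\I[x_B\equiv S]\prod_{u:\,x_u=R}z_{j_u(B)} .
\end{equation}

\begin{lemma}\label{lem:mart}
For every $B$, the quantity $M_B$ is a martingale along the sequence of moves.
\end{lemma}
\begin{proof}
If $M_B=0$, it stays zero. Otherwise let $u$ be the next node to move and put $j=j_u(B)$. If $u$ infects a node of $B$, then $M_B$ becomes zero. If it does not, then $M_B$ is multiplied by $z_j$ when $u$ recovers, and is unchanged otherwise. The mean factor is $(1-\lambda)^j(1-\mu+\mu z_j)=1$.
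\end{proof}

The first two weights determine the parameters:
\begin{equation}\label{eq:inv}
\lambda=\frac{z_2-2z_1+1}{z_2-z_1},\qquad \mu=\frac{z_2-2z_1+1}{(z_1-1)^2}.
\end{equation}
On $\Theta$ we have $z_1-1\ge\delta$, $z_2-z_1\ge\delta$ and $z_2\le1+\delta^{-3}$. Hence $\theta\mapsto(z_1,z_2)$ and its inverse are Lipschitz.

\section{Estimating equations}\label{sec:eq}

Let $V_\Delta$ be the set of nodes of degree at most $\Delta$. Let $\mathcal B_1$ consist of the singletons of $V_\Delta$, each with weight $w_B=1$. Let $\mathcal B_2$ consist of the pairs $B=\{v,v'\}\subseteq V_\Delta$ that have a common neighbor, with weight $w_B=\sum_{u\in\partial v\cap\partial v'}1/d_u$. The pairs containing a given node have total weight at most $\Delta$. Consequently,
\begin{equation}\label{eq:load}
\sum_{B:\ u\in B\cup\partial B}w_B\le Cd_u\qquad\text{for every }u\in V .
\end{equation}

Let $r_B$ and $r'_B$ be the numbers of recovered nodes with exactly one and exactly two neighbors in $B$. Define
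\begin{equation}\label{eq:F}
F_1(a)=\sum_{B\in\mathcal B_1}\big(\I[x_B\equiv S]\,a^{r_B}-1\big),\qquad
F_2(a,b)=\sum_{B\in\mathcal B_2}w_B\big(\I[x_B\equiv S]\,a^{r_B}b^{r'_B}-1\big).
\end{equation}
By Lemma~\ref{lem:mart}, $F_1(z_1)$ and $F_2(z_1,z_2)$ are martingales, with initial values in $[-\Delta,0]$. We therefore estimate $z_1$ from $F_1=0$ and $z_2$ from $F_2=0$. Both functions are nondecreasing in each positive argument.

The polynomials \eqref{eq:F} are linear combinations of a bounded number of \emph{counts}. For each of the two families, these are
\begin{itemize}
\item the weight of the sets $B$ that are not entirely susceptible;
\item for each $(j,k)\ne(0,0)$, the weight of the susceptible sets with $(r_B,r'_B)=(j,k)$.
\end{itemize}
Every count has the form $\sum_Bw_Bh_B(x)$, where $h_B$ is an indicator that depends on the connected set $B\cup\partial B$ and vanishes when this set is susceptible. In both settings $\sum_{u\in A}d_u\le CN$, so \eqref{eq:load} shows that every count is at most $CN$.

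Given estimates of the counts, let $\hat F_1,\hat F_2$ be the corresponding polynomials. We define $\hat\theta$ as a minimizer of
\begin{equation}\label{eq:est}
|\hat F_1(z_1(\theta'))|+|\hat F_2(z_1(\theta'),z_2(\theta'))|
\end{equation}
over a grid of points $\theta'\in\Theta$ with mesh $1/n$.

\begin{lemma}\label{lem:stab}
Let $\mathcal E$ be the largest error in the estimated counts. In both settings,
\begin{equation}\label{eq:stab}
|\hat\theta-\theta|\le C\,\frac{1+\Xi+\mathcal E}{N},
\end{equation}
where the random variable $\Xi\ge0$ depends only on the epidemic. In setting (B),
\begin{equation}\label{eq:Xi}
\PP\big(N\ge K,\ \Xi>\tau N/\sqrt K\big)\le Ce^{-c\tau^2}\qquad\text{for }K\ge1,\ 0\le\tau\le\sqrt K .
\end{equation}
In setting (S), $\EE\,\Xi^2\le C\mathcal D$.
\end{lemma}

The proof is in Appendix~\ref{app:eq}. Its main point is that the equations cannot degenerate on any network. A large outbreak must branch many times, and therefore leaves behind many recovered nodes with two susceptible neighbors.

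\section{Observation models}\label{sec:obs}

Following Ref.~\cite{source}, we describe a test by an \emph{observational transition matrix} (OTM) $O$, with rows indexed by $S,I,R$ and columns by a finite set of outcomes. Given the epidemic, the results $y_u$ are independent with laws $O(x_u,\cdot)$. Testing a random fraction of the nodes is included by adding the outcome ``not tested''. The \emph{symmetric} OTM $O_\nu$ has diagonal entries $1-\nu$ and off-diagonal entries $\nu/2$. It has rank three for $\nu<2/3$.

\subsection{Inference of the parameters with any informative test}

Suppose that $O$ has rank three, and let $O^+$ be a right inverse. If $h$ depends on the states in a set $\Lambda$, the usual inversion of the noise,
\begin{equation}\label{eq:unb}
\tilde h(y)=\sum_{x'\in\{S,I,R\}^\Lambda}h(x')\prod_{u\in\Lambda}O^+(y_u,x'_u),
\end{equation}
gives $\EE[\tilde h(y)\mid x]=h(x)$. We estimate each count by $\sum_Bw_B\tilde h_B(y)$. The resulting $\hat\theta$ is computable in polynomial time.

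\begin{theorem}\label{th:any}
Let $O$ be known and of rank three, and let $\theta\in\Theta$. For every network, source and observation time, and every $\tau>0$, the following hold.

(a) In setting (B), for all $K\ge1$,
\[
\PP\big(N\ge K,\ |\hat\theta-\theta|>\tau\sqrt n/K\big)\le Ce^{-c\tau^2}.
\]

(b) In setting (S),
\[
\PP\big(N\ge\delta n,\ |\hat\theta-\theta|>\tau\sqrt{\mathcal D}/n\big)\le C/\tau^2 .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:load}, changing $y_u$ changes an estimated count by at most $Cd_u$. McDiarmid's inequality gives
\begin{equation}\label{eq:mcd}
\PP\big(\mathcal E>\tau\sqrt{\mathcal D}\mid x\big)\le Ce^{-c\tau^2}.
\end{equation}
For (a) we may assume $K\le n$, so that $\sqrt n/K\ge K^{-1/2}$. We may also assume $C\le\tau\le2\sqrt K$, since otherwise the claim is trivial. As $\mathcal D\le\Delta^2n$, the claim follows from \eqref{eq:stab}, \eqref{eq:Xi} and \eqref{eq:mcd}. For (b), replace \eqref{eq:Xi} by Chebyshev's inequality for $\Xi$.
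\end{proof}

Since $\mathcal D\le\bar d\,n\max_ud_u$, part (b) gives consistency whenever the maximum degree is $o(n)$. If $\mathcal D=O(n\log n)$, as for Barab\'asi--Albert networks, the error is $O(\sqrt{\log n/n})$.

\subsection{Inference of the parameters with weak noise}

Theorem~\ref{th:any} says nothing when $N\ll\sqrt n$, because every healthy node contributes noise. One would like to look only near the outbreak. However, a window chosen from the tests misses a positive fraction of the cases, and this biases the counts. On an expander, widening the window until it misses nothing increases its volume by an unbounded factor. The next lemma avoids both losses. Put
\[
\eta=(300\Delta^2)^{-4},\qquad \nu_0=\eta^2/16 .
\]
We call the noise \emph{weak} if the outcomes are $S,I,R$ and the diagonal entries of $O$ are at least $1-\nu_0$.

\begin{lemma}\label{lem:count}
In setting (B) with known weak noise, there are randomized polynomial-time estimates of the counts with the following property. For every configuration $x$ whose outbreak is connected and has size $N\ge\log_2n$, there is an event $\mathcal G$ such that
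\[
\PP(\mathcal G^c\mid x)\le n^{-2},\qquad \EE\big[\mathcal E^2\,\I_{\mathcal G}\mid x\big]\le CN .
\]
\end{lemma}

The proof is in Appendix~\ref{app:count}. We turn the tests into two independent noisier copies, and use the first to build a rough core of the outbreak. Because the outbreak is connected, each count is \emph{exactly} a sum over clusters attached to this core. The second copy estimates every term without bias, and the variances are summable.

\begin{theorem}\label{th:weak}
In setting (B) with known weak noise, let $\hat\theta$ use the counts of Lemma~\ref{lem:count}. For every network, source, observation time and $\theta\in\Theta$, and all $K\ge\log_2n$ and $\tau>0$,
\[
\PP\big(N\ge K,\ |\hat\theta-\theta|>\tau/\sqrt K\big)\le C/\tau^2+n^{-2}.
\]
Without noise, using the exact counts, the bound is $Ce^{-c\tau^2}$ for all $K\ge1$. The constants depend only on $\Delta$ and $\delta$.
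\end{theorem}
\begin{proof}
On $\{N\ge K\}$, Lemma~\ref{lem:count} gives $\mathcal E\le\tau\sqrt N\le\tau N/\sqrt K$ except with probability $C/\tau^2+n^{-2}$. Without noise, $\mathcal E=0$. Now apply \eqref{eq:stab} and \eqref{eq:Xi} as before.
\end{proof}

\subsection{Limits of inference}

The rate $K^{-1/2}$ is optimal on each network where outbreaks of size of order $K$ are not rare. The assumption of weak noise cannot be removed.

\begin{theorem}\label{th:lower}
(a) In setting (B), let $K,\gamma\ge1$ and $p>0$, and suppose that $\theta\in\Theta^\circ$ satisfies $\PP_\theta(K\le N\le\gamma K)\ge p$. Consider any estimator of $\lambda$, or of $\mu$, that sees the complete history up to time $T$. There are $c=c(\Delta,\delta,\gamma,p)>0$ and $\theta'\in\Theta^\circ$ with $|\theta'-\theta|=2c/\sqrt K$ such that, under $\theta$ or under $\theta'$, with probability at least $p/4$ we have $N\ge K$ and an error of at least $c/\sqrt K$.

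(b) For every $\alpha\in(0,1/2)$ there are $\nu<2/3$, $c>0$ and $m_0$ with the following property. For every even $m\ge m_0$ and every integer $h\ge1$, there are a network of maximum degree $4$ with $n=m2^h$ nodes and a source such that, with $\mu=1$, $T=\infty$, OTM $O_\nu$ and $K=cm2^{\alpha h}$, every estimator based on the tests satisfies
\[
\sup_{\lambda\in[1/2,3/4]}\PP_\lambda\big(N\ge K,\ |\hat\lambda-\lambda|\ge c/\sqrt m\big)\ge c .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In (b) we have $1/\sqrt m\ge c\,n^{\alpha-1/2}\sqrt n/K$. So Theorem~\ref{th:any}(a) is sharp up to an arbitrarily small power of $n$, if the noise is strong enough. Taking $m=m_0$ shows that outbreaks of size $n^\alpha$ may allow no consistent estimate at all. With weak noise, any size that tends to infinity and exceeds $\log_2n$ is enough.

\subsection{Inference of the noise level}

\begin{theorem}\label{th:nu}
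In setting (B) with $\theta\in\Theta$, let the OTM be $O_\nu$, where $\nu$ is an unknown point of a known compact interval $\mathcal I\subset(0,2/3)$. There is a polynomial-time estimator $\hat\nu$ with
\[
\PP\big(N\ge2,\ |\hat\nu-\nu|>\tau/\sqrt n\big)\le Ce^{-c\tau^2}.
\]
Let $\nu^*$ be $\hat\nu$ rounded to the grid that divides $\mathcal I$ into $\lceil\sqrt n\rceil$ equal parts. Suppose that a procedure takes the noise level as an input, and that $\PP(\text{it fails},\,N\ge2)\le\varepsilon$ whenever the input is the true level $\nu\in\mathcal I$. Then with input $\nu^*$ this probability is at most $C\varepsilon^c$. The constants also depend on $\mathcal I$.
\end{theorem}

The proof, in Appendix~\ref{app:nu}, uses the fact that a true case is never isolated. It follows that, for $K\ge2$, Theorem~\ref{th:any}(a) holds without knowledge of $\nu$ if its right-hand side is raised to a fixed positive power. So does Theorem~\ref{th:weak}, when $\mathcal I\subset(0,\nu_0]$.

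\section{Inference of the zero patient with unknown parameters}\label{sec:zero}

Let $\mathcal A(y,\theta)$ be any procedure that uses the tests and the parameters, for instance Belief Propagation or exact Bayesian inference. Fix a criterion of failure that depends on its output and on the history up to time $T$. For example, $\mathcal A$ may fail if the zero patient is not among its top ten candidates, or if it corrects too few of the test results. The source may be fixed, or random with a law independent of $\theta$.

In setting (B), one of the counts is $N$ itself, and we write $\hat N$ for its estimate. Let $k\ge0$ be the largest integer with $4^k\le\max(\hat N,1)$. Divide each side of $\Theta^\circ$ into $2^k$ equal parts, and let $\theta^*$ be the grid point closest to $\hat\theta$. This rounding is Le Cam's discretization device \cite{vdv}.

\begin{theorem}\label{th:plug}
In setting (B), let the OTM be known and let $\gamma\ge1$. Assume either that the noise is weak and $K\ge\log_2n$, or that $O$ has rank three and $K\ge n/\gamma$. Use the estimator of Theorem~\ref{th:weak} or Theorem~\ref{th:any}, respectively. Let $\mathcal K=\{K\le N\le\gamma K\}$ and $0<\varepsilon\le1/2$. If
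\[
\PP_\theta\big(\mathcal A(y,\theta)\text{ fails},\ \mathcal K\big)\le\varepsilon\qquad\text{for all }\theta\in\Theta^\circ,
\]
then
\[
\PP_\theta\big(\mathcal A(y,\theta^*)\text{ fails},\ \mathcal K\big)\le\frac{C}{\log(1/\varepsilon)}+\frac CK\qquad\text{for all }\theta\in\Theta^\circ .
\]
The constant $C$ also depends on $\gamma$, but not on the network or on $\mathcal A$.
\end{theorem}
\begin{proof}
We may assume $1\le K\le n$. Let $\tau\ge1$ and $\ell=\lceil4\gamma K/\delta\rceil$. On $\mathcal K$, except with probability $C/\tau^2+C/K$, three things hold:
\begin{itemize}
\item $|\hat\theta-\theta|\le\tau/\sqrt K$, by Theorem~\ref{th:weak} or Theorem~\ref{th:any};
\item $K/2\le\hat N\le2\gamma K$, by Lemma~\ref{lem:count} or \eqref{eq:mcd};
\item at most $\ell$ moves have been made. Otherwise the first $\ell$ packets contain at most $\gamma K$ recoveries, which has probability at most $e^{-\gamma K/2}$.
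\end{itemize}
In that case $2^{-k}\le3/\sqrt K$, so $|\theta^*-\theta|\le5\tau/\sqrt K$. The grids are nested and $4^k\le2\gamma K$. Hence $\theta^*$ lies in a deterministic set of at most $C\tau^2$ points, all within $5\tau/\sqrt K$ of $\theta$.

Let $Q_\theta$ be the law of the first $\ell$ packets. The coins are independent and their biases lie in $[\delta,1-\delta]$, so
\begin{equation}\label{eq:coins}
\int\Big(\frac{dQ_\theta}{dQ_{\theta'}}\Big)^2dQ_{\theta'}\le\exp\big(C\ell\,|\theta-\theta'|^2\big)\qquad(\theta,\theta'\in\Theta^\circ).
\end{equation}
For a point $\theta'$ of the deterministic set, consider the event that $\mathcal A(y,\theta')$ fails, $\mathcal K$ occurs, and at most $\ell$ moves have been made by time $T$. It is determined by these packets and by independent randomness whose law does not involve the parameters. Under $\theta'$ it has probability at most $\varepsilon$. By Cauchy--Schwarz and \eqref{eq:coins}, under $\theta$ it has probability at most $e^{C\tau^2}\sqrt\varepsilon$.

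The total is at most $C/\tau^2+C/K+C\tau^2e^{C\tau^2}\sqrt\varepsilon$. Take $\tau^2=c\log(1/\varepsilon)$ with $c$ small. If this gives $\tau<1$, the claim is trivial.
\end{proof}

The algorithm of Ref.~\cite{source} climbs an approximation of the likelihood $Z(\theta)=\PP_\theta(y)$. For major outbreaks, the exact likelihood is concentrated around the true parameters.

\begin{corollary}
In setting (B), let $O$ be known and of rank three. Let $\theta$ be uniform on $\Theta$, and let the source and the rule for $T$ have a known prior independent of $\theta$. If $\theta'$ is drawn from the density on $\Theta$ proportional to $Z$, then
\[
\PP\big(N\ge\delta n,\ |\theta'-\theta|>\tau/\sqrt n\big)\le Ce^{-c\tau^2}.
\]
\end{corollary}
\begin{proof}
Assume $\tau\le2\sqrt n$, and draw $(\theta',x')$ from the posterior given $y$. Then $(\theta',x',y)$ has the same law as $(\theta,x,y)$. If $N\ge\delta n$ while $x'$ has fewer than $\delta n/2$ cases, then $\hat N$ errs by at least $\delta n/4$ for one of the two. By \eqref{eq:mcd} this has probability at most $Ce^{-cn}$. Otherwise, on the event in question, both outbreaks have size at least $\delta n/2$ and $\hat\theta$ is farther than $\tau/(2\sqrt n)$ from $\theta$ or from $\theta'$. Apply Theorem~\ref{th:any}(a) to each.
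\end{proof}

\section{Conclusion}

On a known network of bounded degree, one weakly noisy snapshot of an outbreak of at least logarithmic size determines the SIR parameters as accurately, up to a constant factor, as the complete history. The same holds for any test of full rank once a positive fraction of the network has been infected. In these two regimes, high-probability guarantees for the zero-patient problem with known parameters transfer to unknown parameters, in the sense of Theorem~\ref{th:plug}. With strong noise and smaller outbreaks the situation is different, and the worst-case accuracy depends on the size of the whole network.

Several questions remain open. Our threshold $\nu_0$ is very small and has not been optimized. We have treated unknown noise only in the symmetric model. Finally, no guarantee in terms of $N$ can hold for confused observations, since they are uninformative once the epidemic has ended. We do not know whether they determine the parameters on every network while a positive fraction of the nodes is still infected.

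\appendix

\section{Stability of the estimating equations}\label{app:eq}

We prove Lemma~\ref{lem:stab}. In setting (B) put $\Delta_1=\Delta$, and in setting (S) put $\Delta_1=\lceil2\bar d/\delta\rceil$. Let $q=\delta^{\Delta_1+1}$. In setting (S) choose the cutoff $\Delta=\lceil4\bar d/(q\delta)\rceil$. In both settings,
\begin{equation}\label{eq:cut}
|A\cap V_{\Delta_1}|\ge N/2,\qquad |V\setminus V_\Delta|\le qN/4 .
\end{equation}

\emph{Four martingales.} Call a node of $V_{\Delta_1}$ \emph{sterile} if at its first move it recovers and infects nobody. Given the past, this has probability at least $q$. Let
\[
X=\sum_{B\in\mathcal B_2}w_BM_B\,\I[r'_B\ge1].
\]
Consider the four processes $F_1(z_1)$, $F_2(z_1,z_2)$, $X$ and the number of sterile nodes. From each subtract its initial value and its compensator, that is, the running sum of its conditional mean increments. The first two compensators vanish. Let $\Xi$ be the largest absolute value of the four resulting martingales at time $T$.

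We have $M_B\le C$, and a move of $u$ affects only the sets $B$ with $u\in\partial B$. By \eqref{eq:load}, the increments at a move of $u$ are at most $Cd_u$.

In setting (S), each node makes at most $1/\delta$ moves on average. Doob's inequality then gives $\EE\,\Xi^2\le C\mathcal D$.

In setting (B), let $K'=2^iK$ with $i\ge0$, and let $\ell=\lceil4K'/\delta\rceil$. If $N<2K'$ and more than $\ell$ moves have been made, then the first $\ell$ packets contain fewer than $2K'$ recoveries. This has probability at most $e^{-K'/2}$. By the maximal form of Azuma's inequality,
\[
\PP\big(K'\le N<2K',\ \Xi>\tau N/\sqrt K\big)\le e^{-2^iK/2}+8e^{-c2^i\tau^2}.
\]
Summing over $i$ proves \eqref{eq:Xi} for $1\le\tau\le\sqrt K$, and smaller $\tau$ is trivial.

\emph{The slopes.} The rest of the proof is deterministic. We may assume $1+\Xi\le c_1N$ for a small constant $c_1$, since otherwise \eqref{eq:stab} is trivial.

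Join each node of $A\setminus\{s\}$ to the node that infected it. In this tree, the sterile nodes and the nodes that have not yet moved are leaves. By \eqref{eq:cut} there are at least $qN/2-\Xi$ leaves. In any rooted tree, the sum over nodes of $(\text{number of children}-1)_+$ equals the number of leaves minus one. So, if $k_u$ is the number of children of $u$ in $V_\Delta$,
\[
\sum_u(k_u-1)_+\ge qN/4-1-\Xi\ge qN/8 .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:sib}
\sum_{u\in A}\frac1{d_u}\binom{k_u}{2}\ge\frac{\big(\sum_u(k_u-1)_+\big)^2}{2\sum_{u\in A}d_u}\ge cN .
\end{equation}

Each term $M_B\I[r'_B\ge1]$ is a submartingale, because $M_B$ is a nonnegative martingale and the indicator is nondecreasing. Call $B\in\mathcal B_2$ \emph{exposed} if a common neighbor of its two nodes has moved while both were susceptible. Just before the first such move, $r'_B=0$ and $M_B\ge1$. At that move the term therefore has conditional mean increment at least
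\[
(1-\lambda)^2\mu z_2=1-(1-\mu)(1-\lambda)^2\ge\delta .
\]
Two children of $u$ in $V_\Delta$ form an exposed pair of weight at least $1/d_u$. By \eqref{eq:sib}, the compensator of $X$ is at least $cN$. Hence $X\ge cN-\Xi$. If $c_1$ is small enough, this gives
\[
W:=\sum_{B\in\mathcal B_2}w_B\,\I[x_B\equiv S,\ r'_B\ge1]\ge X/C\ge cN .
\]
At least $W/\Delta$ nodes of $V_\Delta$ are susceptible and have a recovered neighbor. Thus, for $a,b\ge1$,
\begin{equation}\label{eq:slope}
F_1'(a)\ge W/\Delta\ge cN,\qquad \partial_bF_2(a,b)\ge W\ge cN .
\end{equation}

\emph{Conclusion.} Let $\Psi$ be the function \eqref{eq:est} computed from the true counts. It is $CN$-Lipschitz on $\Theta$, it differs from \eqref{eq:est} by at most $C\mathcal E$, and $\Psi(\theta)\le C(1+\Xi)$. Therefore
\[
\Psi(\theta)+\Psi(\hat\theta)\le\Gamma:=C(1+\Xi+\mathcal E).
\]
Write $\hat z_j=z_j(\hat\theta)$. By \eqref{eq:slope}, $cN|\hat z_1-z_1|\le\Gamma$, and
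\[
cN|\hat z_2-z_2|\le|F_2(\hat z_1,\hat z_2)-F_2(\hat z_1,z_2)|\le\Gamma+CN|\hat z_1-z_1|\le C\Gamma .
\]
Since \eqref{eq:inv} is Lipschitz, \eqref{eq:stab} follows. \qed

\section{Counting through weak noise}\label{app:count}

We prove Lemma~\ref{lem:count}. Fix $x$, and write a count as $H(x)=\sum_ih_i(x)$. Here $0\le h_i\le\Delta$, and $h_i$ depends on a connected set $D_i$ of at most $2\Delta+2$ nodes and vanishes when $D_i$ is susceptible. Each node lies in at most $C$ of the sets $D_i$. We use the standard bound $(e\Delta)^j$ on the number of connected sets of size $j$ that contain a given node.

\emph{Two copies of the tests.} This step is a form of the cloning used in Ref.~\cite{bbh}. Let $Q=O_\eta$, and let $Q^{(2)}(a,(b,b'))=Q(a,b)Q(a,b')$. All entries of $Q^{(2)}$ are at least $\eta^2/4$. The rows of $O^{-1}-\mathrm{Id}$ have $\ell^1$ norm at most $2\nu_0/(1-2\nu_0)\le\eta^2/4$. So $O^{-1}Q^{(2)}$ is nonnegative, and its rows sum to one.

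Passing each $y_u$ through this stochastic matrix produces two arrays $y'$ and $y''$. Given $x$, they are independent observations with OTM $Q$. An \emph{error} will mean a node with $y'_u\ne x_u$.

\emph{The core.} Let $L=\lceil\log_2n\rceil$. Call a set \emph{positive} if at least half of its nodes have $y'_u\ne S$. Start with a positive connected set $U$ of size $L$, and output zero if there is none. As long as possible, add to $U$ a positive connected set of at most $L$ nodes that is disjoint from $U$ and adjacent to it. The final set $U$ is connected and positive.

Let $\mathcal G$ be the event that, in every connected set of at least $L$ nodes, fewer than a quarter of the nodes are errors. A given set of size $j$ contains at least $j/4$ errors with probability at most $2^j\eta^{j/4}$. Hence
\[
\PP(\mathcal G^c\mid x)\le n\sum_{j\ge L}(2e\Delta\eta^{1/4})^j\le n\sum_{j\ge L}16^{-j}\le n^{-2}.
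\]
On $\mathcal G$, every connected subset of $A$ of size $L$ is positive, so $U$ exists. More than a quarter of $U$ lies in $A$, so $U$ meets $A$ and $|U|\le4N$.

Since $A$ is connected and meets $U$, every component of $A\setminus U$ is adjacent to $U$. On $\mathcal G$ each such component has fewer than $L$ nodes. Otherwise it would contain a connected set of size $L$ adjacent to $U$, and this set would have been added.

\emph{An exact expansion.} A \emph{piece} is a pair $(i,J)$ with $J\subseteq V$ and $D_i\cup J$ connected. Its support is $\Lambda=D_i\cup J\cup\partial J$. For any node $v$ and any $j\ge0$,
\begin{equation}\label{eq:pieces}
\#\{(i,J):\ v\in\Lambda,\ |J|=j\}\le C(1+j)(e\Delta)^j\le C(3\Delta)^j .
\end{equation}
Indeed, $D_i\cup J$ is a connected set of at most $j+2\Delta+2$ nodes that contains $v$ or one of its neighbors. Given this set, there are at most $C(1+j)$ choices for $i$ and $J\cap D_i$.

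Call a piece \emph{admissible} if
\begin{itemize}
\item $J\cap U=\emptyset$ and $\Lambda$ meets $U$;
\item every component of $J$ has at most $L$ nodes, meets $D_i$, and is adjacent to $U$.
\end{itemize}
By the stopping rule for $U$, at least half of the nodes of an admissible $J$ have $y'_u=S$. For an admissible piece define
\[
g_{i,J}(x)=h_i(x)\prod_{u\in J}\I[x_u\ne S]\prod_{u\in\Lambda\setminus(J\cup U)}\I[x_u=S].
\]
The product of the indicators equals one exactly when $J$ is the union of the components of $A\setminus U$ that meet $D_i$. If $h_i(x)\ne0$, then $D_i$ meets $A$, and on $\mathcal G$ this union forms an admissible piece with $i$. Therefore
\begin{equation}\label{eq:exp}
H(x)=\sum_{(i,J)\ \mathrm{admissible}}g_{i,J}(x)\qquad\text{on }\mathcal G .
\end{equation}

Our estimate is $\hat H=\sum\tilde g_{i,J}(y'')$, summed over the admissible pieces, where $\tilde g$ is given by \eqref{eq:unb} with $Q^{-1}$ in place of $O^+$. By \eqref{eq:exp}, $\EE[\hat H\mid x,y']=H(x)$ on $\mathcal G$. All the sets examined are connected and have size $O(\log n)$, and $\tilde g_{i,J}$ factorizes over the nodes outside $D_i$. So $\hat H$ is computable in polynomial time for fixed $\Delta$.

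\emph{The variance.} We have $Q^{-1}(b,a)=(\I[a=b]-\eta/2)/(1-3\eta/2)$. Each row has $\ell^1$ norm at most $1+3\eta$, and its off-diagonal part has norm at most $\eta(1+3\eta)$. Thus
\[
|\tilde g_{i,J}|\le\Delta(1+3\eta)^{|\Lambda|}\,\eta^{\#\{u\in J:\ y''_u=S\}} .
\]
For $u\notin A$ we have $y''_u\ne S$ with probability $\eta$. Also $|\Lambda|\le2\Delta+2+(\Delta+1)|J|$ and $(1+3\eta)^{2\Delta+2}\le2$. It follows that
\[
\sigma_{i,J}^2:=\EE[\tilde g_{i,J}^2\mid x,y']\le C\,2^{|J|}(2\eta)^{|J\setminus A|}.
\]
Terms with disjoint supports are independent given $x$ and $y'$. With all sums running over admissible pieces,
\begin{align*}
\mathrm{Var}(\hat H\mid x,y')&\le\sum_v\Big(\sum_{\Lambda\ni v}\sigma_{i,J}\Big)^2
\le\sum_v\Big(\sum_{\Lambda\ni v}(6\Delta)^{-|J|}\Big)\Big(\sum_{\Lambda\ni v}(6\Delta)^{|J|}\sigma_{i,J}^2\Big)\\
&\le C\sum_{(i,J)}(24\Delta)^{|J|}(2\eta)^{|J\setminus A|}.
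\end{align*}
The last step uses \eqref{eq:pieces} and $|\Lambda|\le C2^{|J|}$.

We split the last sum in two. The pieces with $|J\setminus A|\ge|J|/4$ have supports that meet $U$. By \eqref{eq:pieces}, on $\mathcal G$ they contribute at most
\[
C|U|\sum_{j\ge0}\big(72\Delta^2(2\eta)^{1/4}\big)^j\le CN .
\]
In any other admissible piece, $J$ meets $A$, and more than $|J|/4$ of its nodes lie in $A$ and have $y'_u=S$. These nodes are errors. Summing over all pieces that meet the fixed set $A$, the expected contribution is at most
\[
CN\sum_{j\ge0}(3\Delta)^j(24\Delta)^j\,2^j\eta^{j/4}=CN\sum_{j\ge0}(144/300)^j\le CN .
\]
Hence $\EE[(\hat H-H)^2\I_{\mathcal G}\mid x]\le CN$. The event $\mathcal G$ is the same for all the counts, and their number is bounded. \qed

\section{Lower bounds}\label{app:lower}

We prove Theorem~\ref{th:lower} with the two-point inequality. Suppose that the laws of the data under two parameter values, at distance $2\epsilon$ in the estimated coordinate, are within total variation distance $v$. Then, for any estimator and any event $E$ determined by the data,
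\begin{equation}\label{eq:two}
\PP_\theta(E,\ \text{error}\ge\epsilon)+\PP_{\theta'}(E,\ \text{error}\ge\epsilon)\ge\PP_\theta(E)-v .
\end{equation}

\emph{Part (a).} Let $\ell=\lceil8\gamma K/(\delta p)\rceil$. By Markov's inequality, the first $\ell$ packets contain more than $\gamma K$ recoveries with probability at least $1-p/4$. Let $E$ be the event that $K\le N\le\gamma K$ and at most $\ell$ moves are made by time $T$. Then $\PP_\theta(E)\ge3p/4$. The first $\ell$ packets determine $E$, and on $E$ they determine the history.

Obtain $\theta'$ by shifting the relevant coordinate by $2c/\sqrt K$ within $\Theta^\circ$. By \eqref{eq:coins}, $v\le p/4$ if $c$ is small. Now apply \eqref{eq:two}.

\emph{Part (b).} For $\mu=1$, the final outbreak is distributed as the cluster of the source in bond percolation with parameter $\lambda$. Choose $2^{\alpha-1}<\lambda_0<\lambda_1<2^{-1/2}$.

For $\lambda_0>1/2$, percolation on a uniformly random cubic graph with $m$ nodes has, with probability tending to one, a component containing a fixed positive fraction of the nodes \cite{goerdt}. Such a graph is also connected with probability tending to one. So there is $c_0>0$ such that, for every large even $m$, some connected cubic graph $G_0$ has a node $s$ with the following property. The event $E$ that the cluster of $s$ in $G_0$ has at least $c_0m$ nodes satisfies $\PP_{\lambda_0}(E)\ge c_0$.

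Join each node of $G_0$ by one edge to the root of its own complete binary tree with $h$ levels. The network has $n=m2^h$ nodes and maximum degree $4$. Let $\lambda\in[\lambda_0,\lambda_1]$. Below an infected node of $G_0$, the number of infected leaves has mean $(2\lambda)^h/2\ge2^{\alpha h}/2$. Since $2\lambda_0>1$, its second moment is at most a constant times the square of its mean. By Chebyshev's inequality,
\begin{equation}\label{eq:big}
\PP_\lambda\big(E,\ N<c_0m2^{\alpha h}/4\big)\le C/m .
\end{equation}

Next we bound the information in one such tree, by a second-moment computation of the kind used in Ref.~\cite{maze}. Let $\mathcal L_\lambda$ be the likelihood ratio of its test results with respect to an entirely susceptible tree, and let $\EE_0$ be expectation for the latter. Put
\[
\kappa=\sum_bO_\nu(R,b)^2/O_\nu(S,b)-1,
\]
which tends to zero as $\nu\to2/3$. Each node in the intersection of two independent clusters contributes a factor $1+\kappa$. Hence $\EE_0[\mathcal L_\lambda\mathcal L_{\lambda'}]=\Phi_h(\lambda\lambda')$, where
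\[
\Phi_0=1,\qquad \Phi_{h+1}(t)=1+t\big((1+\kappa)\Phi_h(t)^2-1\big).
\]
These polynomials have nonnegative coefficients.

Choose $t_1\in(\lambda_1^2,1/2)$ and $\varphi\in(1,(1-t_1)/t_1)$, so that $1-t_1+t_1\varphi^2<\varphi$. Fix $\nu<2/3$ so close to $2/3$ that $1-t_1+t_1(1+\kappa)\varphi^2\le\varphi$. By induction, $\Phi_h(t_1)\le\varphi$ for all $h$. Therefore $\Phi_h'$ and $\Phi_h''$ are bounded on $[0,\lambda_1^2]$, uniformly in $h$. For $\lambda,\lambda'\in[\lambda_0,\lambda_1]$,
\[
\EE_0(\mathcal L_\lambda-\mathcal L_{\lambda'})^2=\int_\lambda^{\lambda'}\!\!\int_\lambda^{\lambda'}\big(\Phi_h'(ab)+ab\,\Phi_h''(ab)\big)\,da\,db\le C(\lambda-\lambda')^2 .
\]
The edge leading to the tree is closed with probability $1-\lambda$, so $\mathcal L_\lambda\ge1-\lambda$. The $\chi^2$ divergence between the two laws of the test results in the tree is thus at most $C(\lambda-\lambda')^2$.

Finally, give the estimator the percolation configuration on $G_0$ as well as all the tests. Given this configuration the trees are independent, and only those below infected nodes have a law that depends on $\lambda$. By the chain rule, the Kullback--Leibler divergence of the data is at most $Cm(\lambda-\lambda')^2$. Take $\lambda=\lambda_0$ and $\lambda'=\lambda_0+2c/\sqrt m$. For small $c$, Pinsker's inequality gives $v\le c_0/4$. Take $m_0$ so large that \eqref{eq:big} is at most $c_0/8$. By \eqref{eq:two}, under one of the two parameters, with probability at least $c_0/4$ we have $N\ge c_0m2^{\alpha h}/4$ and an error of at least $c/\sqrt m$. Choosing $c\le c_0/4$ completes the proof. \qed

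\section{Estimation of the noise level}\label{app:nu}

We prove Theorem~\ref{th:nu}. Let $n_0$ be the number of nodes $v$ for which $v$ and all its neighbors are susceptible. The martingale $\sum_vM_{\{v\}\cup\partial v}$ starts from at least $n-\Delta-1$, has bounded increments, and is at most $Cn_0$ at time $T$. Except with probability $e^{-n/2}$, the whole epidemic makes at most $\lceil4n/\delta\rceil$ moves. By Azuma's inequality, $n_0\ge cn$ except with probability $Ce^{-cn}$. We assume this bound from now on, and also $N\ge2$.

Let $Y(x)$ be the number of non-susceptible nodes with only susceptible neighbors. Since $A$ is connected, $Y(x)=0$. For $\nu'\in\mathcal I$, let $\hat Y(\nu')$ be the estimate \eqref{eq:unb} of $Y$ computed with $O_{\nu'}^{-1}$. We have
\[
O_\nu O_{\nu'}^{-1}=O_\rho,\qquad \rho=\frac{\nu-\nu'}{1-3\nu'/2}.
\]
So the conditional mean of $\hat Y(\nu')$ is $f(\rho)=\sum_{x'}Y(x')\prod_uO_\rho(x_u,x'_u)$. This is a polynomial of degree at most $\Delta+1$, with coefficients bounded by $Cn$ and $f(0)=0$.

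For $0\le\rho<2/3$, the susceptible neighborhoods alone give $f(\rho)\ge n_0\rho(1-\rho)^\Delta\ge cn\rho$. In particular $f'(0)\ge cn$, and so $f(\rho)\le cn\rho/2$ for $-c'\le\rho\le0$, with some constant $c'>0$.

The function $\hat Y$ is a polynomial of bounded degree in $1/(1-3\nu'/2)$, and changing one test result changes its coefficients by at most $C$. By McDiarmid's inequality, the quantity $\xi=n^{-1}\sup_{\nu'\in\mathcal I}|\hat Y(\nu')-f(\rho)|$ exceeds $\tau/\sqrt n$ with probability at most $Ce^{-c\tau^2}$.

Define $\hat\nu$ as the smallest $\nu'\in\mathcal I$ with $\hat Y(\nu')\le0$, or as the right endpoint of $\mathcal I$ if there is none. The bounds on $f$ show that $\hat Y(\nu')>0$ for $\nu'<\nu-C\xi$. If $\xi$ is below a small constant and $\nu+C\xi\in\mathcal I$, they also show that $\hat Y(\nu+C\xi)\le0$. Hence $|\hat\nu-\nu|\le C\xi$ in all cases. Since we may assume $\tau\le\sqrt n$, the first claim follows.

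For the second claim, let $\tau\ge1$. On $\{N\ge2\}$, except with probability $Ce^{-c\tau^2}$, the value $\nu^*$ is one of at most $C\tau$ grid points $\nu'$ within $2\tau/\sqrt n$ of $\nu$. For each of them, the likelihood ratio of the tests under $\nu$ and $\nu'$ has second moment at most $\exp(Cn(\nu-\nu')^2)\le e^{C\tau^2}$. By Cauchy--Schwarz, the probability in question is at most
\[
Ce^{-c\tau^2}+C\tau e^{C\tau^2}\sqrt\varepsilon .
\]
Taking $\tau^2$ to be a small multiple of $\log(1/\varepsilon)$ gives $C\varepsilon^c$. If this makes $\tau<1$, the claim is trivial. \qed

\end{document}
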